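# A SHARP SAMPLE SIZE THRESHOLD FOR $\ell_{2,1}$ NORM REGULARIZED PCA OVER THE STIEFEL MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading application of $\ell_{2,1}$ norm minimization over the Stiefel manifold is sparse variable PCA. Its purpose is to recover a $p$-dimensional principal subspace supported on $s$ out of $n$ variables from $m\ll n$ samples. We determine when the model achieves this, for Gaussian data with $p$ fixed and $m\log n=o(n)$. For a spike of fixed strength $\theta$ whose nonzero rows have equal norms, with $1\ll s\ll n$, there is a sharp threshold at $m=c_p\sqrt{ns}/\theta$, where $c_p$ is explicit. Above it, a suitable regularization parameter makes all global minimizers consistent. Below it, for every parameter, all global minimizers are asymptotically orthogonal to the spike, although $m\gg s\log n$ samples suffice for other estimators. These minimizers keep either exactly $p$ variables or an explicit positive fraction of all variables, over $82\%$ when $p=4$. The entrywise $\ell_1$ model has an analogous threshold for equal-magnitude spikes with disjoint supports. For $m$ below a smaller multiple of $\sqrt{ns}/\theta$, every local minimizer that improves on the PCA solution is inconsistent as well. Finally, a convex modification of the regularizer keeps the closed-form Lagrangian multipliers and gives global minimizers the error rate $\sqrt{s\log n/m}$ when $m\gg s\log n$.

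**Keywords** orthogonality constraint, Stiefel manifold, nonsmooth optimization, sparse PCA, phase transition

**Mathematics Subject Classification (2010)** 60B20, 62H25, 65K05, 90C26

## 1. Introduction.

### 1.1. Problem Description.

We consider the sparse variable PCA problem

$$
\begin{aligned}\min_{X\in\mathbb R^{n\times p}}\quad&F_\gamma(X):=-\tfrac12\operatorname{tr}(X^\top MX)+\gamma\|X\|_{2,1}\\ \text{s.t.}\quad&X^\top X=I_p.\end{aligned}\tag{1.1}
$$

Here $\gamma\ge0$, $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows of $X$, and $M=LL^\top/m$ is the sample covariance of a data matrix $L\in\mathbb R^{n\times m}$. The feasible set is the Stiefel manifold $\mathcal S_{n,p}$. The following assumption is in force whenever random data are involved.

**Assumption 1.1 (blanket assumption).** *The integer $p$ is fixed, $n\to\infty$, $m\ge p$ and $m\log n/n\to0$. The columns of $L$ are independent $N(0,\Sigma)$ vectors, where $\|\Sigma\|_2\le K$ for a constant $K$ and $n^{-1}\sum_i|\Sigma_{ii}-1|\to0$.*

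Two families of covariance matrices concern us.

**Example 1.2. Row-Sparse Principal Subspace.** The matrix $V\in\mathcal S_{n,p}$ of leading eigenvectors of $\Sigma$ has at most $s=o(n)$ nonzero rows, and $\lambda_p(\Sigma)-\lambda_{p+1}(\Sigma)\ge\theta$ for a constant $\theta>0$.

**Example 1.3. Flat Spike.** Here $\Sigma=I_n+\theta VV^\top$ for a constant $\theta\ge0$. The matrix $V\in\mathcal S_{n,p}$ has exactly $s$ nonzero rows, each of norm $\sqrt{p/s}$, where $s\to\infty$ and $s=o(n)$. For $\theta>0$ this is a case of Example 1.2. For $\theta=0$ it gives, up to scaling, the random test matrices of [19].

We measure the quality of $X$ by the overlap $\operatorname{ov}(X):=\|V^\top X\|_{\rm F}^2/p\in[0,1]$, and call $X$ consistent if $\operatorname{ov}(X)\to1$. A feasible point with exactly $p$ nonzero rows is called a *coordinate frame*.

### 1.2. Existing Results.

Row-sparse models of the form (1.1) go back to [17, 7], and the case $p=1$ is the penalized form of SCoTLASS [12]. Their algorithmic theory is well developed. The manifold proximal gradient method [6] applies to (1.1) and to its entrywise $\ell_1$ counterpart. Xiao, Liu and Yuan [19], whose work is our starting point, found closed-form multipliers for the $\ell_{2,1}$ norm. From them they obtained an exact penalty function and an $O(\epsilon^{-2})$ method with explicit steps. Recent developments include a single-loop ADMM with the same complexity [16] and Newton acceleration [5]. These results concern the computation of stationary points, and leave open whether solving (1.1) recovers $V$ when $n\gg m$.

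The high-dimensional statistical theory mostly treats other estimators. For fixed $p$, the minimax squared error has order $s\log(en/s)/m$, and estimators with a sparsity *constraint* achieve $O(s\log n/m)$ [3, 18]. For a flat spike with $p=1$, thresholding the diagonal of $M$ succeeds with order $s^2\log n$ samples [11, 1]. Guarantees for nonconvex penalized estimators, such as [14, 10], impose an additional bound on the $\ell_1$ norm, which is absent from (1.1).

The closest earlier work is that of Gaynanova, Booth and Wells [9]. For a single eigenvector, they showed that an $\ell_1$ penalty can fail to produce very sparse solutions that an $\ell_1$ constraint does produce. The existence of a gap in the attainable sparsity is therefore their observation. To our knowledge, the asymptotic size of this gap and the sample size required by (1.1) have not been determined, even for $p=1$.

### 1.3. Motivation and Our Contributions.

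A rough comparison indicates the difficulty. The PCA solution gains about $pn/(2m)$ in the quadratic term by fitting noise, and pays at most $\gamma\sqrt{np}$. Excluding it requires $\gamma\gtrsim\sqrt{np}/m$. A flat spike gains about $\theta p/2$ over a coordinate frame and pays $\gamma\sqrt{sp}$, so keeping it requires $\gamma\lesssim\theta\sqrt{p/s}$. The two requirements conflict unless $m\gtrsim\sqrt{ns}/\theta$.

To obtain an exact answer, we solve (1.1) asymptotically. Let $g\sim N(0,I_p)$, $R:=\|g\|_2$, and

$$
b(\tau):=\Big(\tfrac1p\mathbb E(R-\tau)_+^2\Big)^{1/2},\qquad \tau_p:=\arg\max_{\tau\ge0}\tau b(\tau),\qquad \kappa_p:=2\tau_pb(\tau_p).
$$

Define

$$
c_p:=\frac{2\kappa_p}{\sqrt p},\qquad q_p:=\mathbb P(R>\tau_p),\qquad \gamma_*:=\kappa_p\frac{\sqrt n}{m},\qquad m_*:=c_p\frac{\sqrt{ns}}{\theta},\tag{1.2}
$$

with $m_*=\infty$ if $\theta=0$. Rounded values are as follows.

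| | $p=1$ | $p=2$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|
| $c_p$ | 1.56 | 1.29 | 1.14 | 1 |
| $q_p$ | 0.35 | 0.58 | 0.82 | 1 |

We first prove that the global minimizers jump at $\gamma=\gamma_*$, for every $\Sigma$ allowed by Assumption 1.1. Below $\gamma_*$ they are dense, and their limiting value and sparsity are explicit and independent of $\Sigma$ (Theorem 3.2).

Our main result is Theorem 3.3. For a flat spike, the best overlap attainable by a global minimizer jumps from $0$ to $1$ at $m=m_*$. Below $m_*$, every global minimizer is a coordinate frame or has at least $(q_p-o(1))n$ nonzero rows. This holds for all $\gamma$ simultaneously, so no data-driven tuning can help. When $\theta>0$, the threshold lies within the range of Assumption 1.1 whenever $s=o(n/\log^2n)$.

For instance, take $p=1$ and $s=n^{1/5}$. Solving (1.1) to global optimality then needs order $n^{3/5}$ samples, whereas diagonal thresholding needs order $n^{2/5}\log n$.

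Theorem 3.4 gives the corresponding threshold for the entrywise $\ell_1$ model with disjointly supported flat spikes. Theorem 4.1 extends inconsistency and the sparsity gap, with smaller constants, to local minimizers that improve on the PCA solution. Theorem 4.2 repairs the model by turning the side constraint of [14, 10] into a convex penalty.

Two ingredients handle the orthogonality constraints. An explicit multiplier solves the limiting nonconvex problem for every $p$ and excludes mixtures of dense and sparse columns (Lemma 2.6). A feasible rescaling of rows converts estimates on norms into exact statements on the number of nonzero rows (Lemma 2.2).

### 1.4. Notations.

We write $X_{i\cdot}$ for the $i$-th row of $X$, $X_J$ for the rows indexed by $J$, and $\|\cdot\|_{\max}$ for the largest absolute entry. The row support of $V$ is $S$, and $a_i:=L_{i\cdot}^\top$. Set

$$
E:=M-I_n,\qquad W:=M-\Sigma,\qquad N:=p(p+1)/2,\qquad \kappa_{(n)}:=\gamma m/\sqrt n .
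$$

The symbol $\mathbb E_n$ denotes the average over $i=1,\dots,n$. Soft thresholding is $T_\tau(z):=(1-\tau/\|z\|_2)_+z$ with $T_\tau(0)=0$. It is 1-Lipschitz in each of $z$ and $\tau$.

All asymptotic statements hold on an event of probability one that does not depend on $\gamma$ or $X$. On this event, $\gamma$ and $X$ denote arbitrary sequences indexed by $n$, which may depend on the data.

### 1.5. Organization.

Section 2 develops the deterministic and probabilistic tools. Section 3 treats global minimizers, and Section 4 treats local minimizers and the modified regularizer. Section 5 concludes.

## 2. Model Analyses.

### 2.1. Optimality Conditions.

This subsection is deterministic. A local minimizer $X$ of (1.1) is first-order stationary. By [19, Lemmas 2.4 and 2.5], this means that

$$
MX-\gamma\Xi=X\Lambda,\qquad \Lambda=X^\top MX-\gamma\sum_{i:X_{i\cdot}\ne0}\frac{X_{i\cdot}^\top X_{i\cdot}}{\|X_{i\cdot}\|_2},\tag{2.1}
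$$

where all rows of $\Xi$ have norm at most one, and $\Xi_{i\cdot}=X_{i\cdot}/\|X_{i\cdot}\|_2$ on nonzero rows. We also need two consequences of second-order optimality. Note that replacing $M$ by $E$ changes $F_\gamma$ by a constant on $\mathcal S_{n,p}$.

**Lemma 2.1.** *There is $\eta_p\in(0,\frac1{4(N+1)}]$ with the following property. If $\gamma>0$ and $\|E\|_{\max}\le\eta_p\gamma$, then every local minimizer of (1.1) with at most $N$ nonzero rows is a coordinate frame.*

*Proof.* Suppose not. Restrict to the nonzero rows, divide by $\gamma$ and pass to a subsequence. We obtain a fixed $k>p$, symmetric $k\times k$ matrices $E\to0$, and a convergent sequence of local minimizers $X\in\mathcal S_{k,p}$ of $-\frac12\langle EX,X\rangle+\|X\|_{2,1}$ without zero rows.

Put $P=XX^\top$ and $r_i=\|X_{i\cdot}\|_2$. Rotating rows $i$ and $j$ into each other by an angle $t$ preserves feasibility. The first two derivatives of the quadratic term at $t=0$ tend to zero. The first- and second-order conditions therefore give

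$$
P_{ij}(r_i^{-1}-r_j^{-1})\to0,\qquad \liminf\Big[(r_j^2-r_i^2)(r_i^{-1}-r_j^{-1})-P_{ij}^2(r_i^{-3}+r_j^{-3})\Big]\ge0.\tag{2.2}
$$

Suppose $\lim P_{ij}\ne0$ for some $i\ne j$. Then $r_i$ and $r_j$ have positive limits, which coincide by the first relation. This contradicts the second relation. Hence $\lim P$ is a diagonal projection, so $p$ rows of $X$ tend to an orthonormal basis and the others tend to zero.

Take $j$ with $r_j\to0$. Along a subsequence, $X_{j\cdot}/r_j$ tends to a unit vector. This vector is not orthogonal to all members of the limiting basis, so $P_{ij}/r_j$ has a nonzero limit for some $i$ with $r_i\to1$. This contradicts the first relation in (2.2). □

**Lemma 2.2.** *Suppose $\gamma>0$ and $\|E\|_{\max}\le\eta_p\gamma$. Let $X$ be a local minimizer of (1.1) that is not a coordinate frame. Then setting at most $N$ rows of $X$ to zero gives a matrix $Y\ne0$ with*

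$$
\langle EY,Y\rangle\ge\tfrac\gamma2\|Y\|_{2,1}.\tag{2.3}
$$

*Proof.* Let $r_i=\|X_{i\cdot}\|_2\le1$. Call a nonzero row *deficient* if $\langle(EX)_{i\cdot},X_{i\cdot}\rangle<\frac34\gamma r_i$.

Suppose that $N+1$ rows are deficient. The symmetric $p\times p$ matrices form a space of dimension $N$, so some $\alpha\ne0$ supported on these rows satisfies $\sum_i\alpha_iX_{i\cdot}^\top X_{i\cdot}=0$. The matrix $X(t)$ with rows $\sqrt{1+t\alpha_i}\,X_{i\cdot}$ is then feasible for small $|t|$, and

$$
\begin{aligned}4\frac{d^2}{dt^2}F_\gamma(X(t))\Big|_{t=0}&=-\sum_{i,j}\alpha_i\alpha_jE_{ij}\langle X_{i\cdot},X_{j\cdot}\rangle+\sum_i\alpha_i^2\big(\langle(EX)_{i\cdot},X_{i\cdot}\rangle-\gamma r_i\big)\\&<\Big((N+1)\|E\|_{\max}-\frac\gamma4\Big)\sum_i\alpha_i^2r_i\le0.\end{aligned}
$$

This contradicts local minimality. Thus at most $N$ rows are deficient.

Let $Y$ be obtained by setting the deficient rows to zero. By Lemma 2.1, $Y\ne0$. Moreover, $\langle EX,Y\rangle\ge\frac34\gamma\|Y\|_{2,1}$ and

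$$
|\langle E(X-Y),Y\rangle|\le N\|E\|_{\max}\|Y\|_{2,1}\le\tfrac\gamma4\|Y\|_{2,1}.
$$

Subtracting gives (2.3). □

### 2.2. Properties of Gaussian Data.

We use two standard facts [8]. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/(2\ell^2)}$. For a standard Gaussian $G\in\mathbb R^{k\times m}$, with probability at least $1-2e^{-t^2/2}$,

$$
\big|\|G^\top x\|_2-\sqrt m\big|\le\sqrt k+t\quad\text{for all unit vectors }x.\tag{2.4}
$$

The first lemma says that all $p$-dimensional projections of the rows of $L$ look Gaussian. For independent rows, this phenomenon is known in projection pursuit [2].

**Lemma 2.3.** *For $U\in\mathcal S_{m,p}$, let $w(U)$ be the 2-Wasserstein distance between $N(0,I_p)$ and the empirical distribution of the vectors $g_i:=U^\top a_i$. Then $\sup_Uw(U)\to0$ almost surely.*

*Proof.* For fixed $U$, the matrix $LU$ is distributed as $\Sigma^{1/2}G$ with $G\in\mathbb R^{n\times p}$ standard Gaussian. If $\psi$ is 1-Lipschitz, then $\mathbb E_n\psi(g_i)$ is $\sqrt{K/n}$-Lipschitz in $G$. Its mean differs from $\mathbb E\psi(g)$ by at most $\sqrt p\,\mathbb E_n|\sqrt{\Sigma_{ii}}-1|\to0$. Also, $\mathbb E_n\|g_i\|_2^2$ has mean tending to $p$ and variance at most $2pK^2/n$. Weak convergence and convergence of second moments give $w(U)\to0$ in probability.

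The function $w(U)$ is itself $\sqrt{K/n}$-Lipschitz in $G$, and its law does not depend on $U$. Hence, for fixed $\epsilon\in(0,1)$ and large $n$,

$$
\mathbb P(w(U)>2\epsilon)\le e^{-n\epsilon^2/(2K)}.
$$

The set $\mathcal S_{m,p}$ has an $\epsilon$-net in Frobenius norm of size at most $(3\sqrt p/\epsilon)^{mp}=e^{o(n)}$. Furthermore, $|w(U)-w(U')|\le\|L\|_2\|U-U'\|_{\rm F}/\sqrt n$. By (2.4), $\|L\|_2\le3\sqrt{Kn}$ except with probability $2e^{-n/2}$. A union bound and the Borel–Cantelli lemma finish the proof. □

Consequently, for every sequence $U$, every continuous $\psi$ of at most quadratic growth, and every sequence of sets $J$ with $|J|=o(n)$,

$$
\mathbb E_n\psi(g_i)\to\mathbb E\psi(g),\qquad \frac1n\sum_{i\in J}\|g_i\|_2^2\to0,\qquad \Big\|\frac1nL^\top L-I_m\Big\|_2\to0.\tag{2.5}
$$

The second relation follows from the first with $\psi(z)=(\|z\|_2^2-C)_+$ and $C$ large. The third follows with $\psi(z)=z_1^2$. The same statements hold for a single unit vector in place of $U$.

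The next estimate is standard and uses the block decomposition of [4].

**Lemma 2.4.** *Let $C_0=256K$. Almost surely, for all large $n$, every nonzero matrix $Y$ with $n$ rows satisfies*

$$
|\langle WY,Y\rangle|\le C_0\Big(\sqrt{\frac\ell m}+\frac{t\ell}m\Big)\|Y\|_{\rm F}\|Y\|_{2,1},\qquad t:=\frac{\|Y\|_{2,1}}{\|Y\|_{\rm F}},\quad \ell:=\log\frac{en}{t^2}.\tag{2.6}
$$

*Moreover, $\|W\|_{\max}=o(\sqrt n/m)$.*

*Proof.* Let $e_k=k\log(en/k)\ge\log(en)$. Apply (2.4) with deviation $\sqrt{8e_k}$ to each of the at most $\exp(e_k)$ sets of $k$ rows. Except with probability $2n(en)^{-3}$, for every $k$, each $k\times k$ principal submatrix of $W$ has spectral norm at most

$$
\rho_k:=16K\big(\sqrt{e_k/m}+e_k/m\big).
$$

The failure probabilities are summable. Taking $k=2$ and using $m\log n=o(n)$ gives the last assertion.

Now let $k=\lceil t^2\rceil$. Write $Y=Y^0+Y^1+\cdots$, where the blocks contain $k$ rows each in order of decreasing norm, except possibly the last. For $j\ge1$ we have $\|Y^j\|_{\rm F}\le\|Y^{j-1}\|_{2,1}/\sqrt k$, and hence $\sum_j\|Y^j\|_{\rm F}\le2\|Y\|_{\rm F}$. Any two blocks occupy at most $k'=\min\{2k,n\}$ rows, so $|\langle WY,Y\rangle|\le4\rho_{k'}\|Y\|_{\rm F}^2$. Since $t^2\le k'\le4t^2$, we have $e_{k'}\le4t^2\ell$, and (2.6) follows. □

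With $u:=t/\sqrt n\in(0,1]$, estimate (2.6) gives, uniformly in $Y$,

$$
|\langle WY,Y\rangle|\le C_0\Big(o(1)+u\log\frac e{u^2}\Big)\frac{\sqrt n}m\|Y\|_{\rm F}\|Y\|_{2,1}.\tag{2.7}
$$

### 2.3. The Limiting Problem.

For $\kappa,d\ge0$, define

$$
\varphi_\kappa(d):=2\Big(\tfrac1p\mathbb E(dR-\kappa)_+^2\Big)^{1/2}-d^2,\qquad v(\kappa):=\max_{d\ge0}\varphi_\kappa(d)\ge0.
$$

We will use the identity $\mathbb E(R-\tau)_+=-p\,b(\tau)b'(\tau)$.

**Lemma 2.5.** *The maximizer $\tau_p$ is unique. For $0\le\kappa\le\kappa_p$, the equation $\tau(b(\tau)-\tau b'(\tau))=\kappa$ has a unique solution $\tau=\tau(\kappa)$ in $[0,\tau_p]$. The only positive maximizer of $\varphi_\kappa$ is then $d(\kappa):=b(\tau)-\tau b'(\tau)$, and*

$$
v(\kappa)=b(\tau)^2-\tau^2b'(\tau)^2 .
$$

*Zero is a maximizer if and only if $\kappa\ge\kappa_p$, and it is the only one if $\kappa>\kappa_p$.*

*Proof.* The function $(r-\tau)_+^2r^{p-1}e^{-r^2/2}\mathbf 1_{r>0}$ is log-concave in $(r,\tau)$. Marginals of log-concave functions are log-concave [15], so $b$ is log-concave. Since $b'<0$, the function $z(\tau):=-\tau b'/b$ increases strictly from $0$ to $\infty$. Thus $\tau b(\tau)$ increases up to the unique root $\tau_p$ of $z=1$ and decreases afterwards.

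Using $bb''\le b'^2$, we find on $[0,\tau_p]$ that

$$
\big(\tau(b-\tau b')\big)'=b-\tau b'-\tau^2b''\ge b(1+z-z^2)>0.
$$

The endpoint values of $\tau(b-\tau b')$ are $0$ and $\kappa_p$, so $\tau(\kappa)$ is well defined.

The case $\kappa=0$ is immediate, since $\varphi_0(d)=2d-d^2$. For $\kappa,d>0$ and $\tau=\kappa/d$,

$$
\varphi_\kappa(d)=2d\,b(\kappa/d)-d^2=\kappa\,\frac{2\tau b(\tau)-\kappa}{\tau^2}.
$$

This proves the assertions about zero. It also shows that for $\kappa\le\kappa_p$ a positive maximizer exists and must have $\tau\le\tau_p$. Differentiating in $d$ gives $d=b-\tau b'$ at such a maximizer, whence $\tau=\tau(\kappa)$. Finally, $v=d(2b-d)=b^2-\tau^2b'^2$. □

The next lemma reduces the problem with $p$ columns to this scalar problem.

**Lemma 2.6.** *Let $D=\operatorname{Diag}(d_1,\dots,d_p)\succeq0$ and $h_j:=\big(\mathbb E[T_\kappa(Dg)_j^2]\big)^{1/2}$. Then*

$$
\sum_{j=1}^p(2h_j-d_j^2)\le p\,v(\kappa).
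$$

*Equality implies that $D=dI_p$ for a maximizer $d$ of $\varphi_\kappa$.*

*Proof.* The case $D=0$ is clear, so let $D\ne0$ and $v=v(\kappa)$. Write $g=R\omega$, where $\omega$ is uniform on the unit sphere and independent of $R$. Then $\delta:=\|D\omega\|_2$ is positive almost surely, and $T_\kappa(Dg)=(\delta R-\kappa)_+D\omega/\delta$.

Choose the multipliers $\lambda_j:=(v+d_j^2)/2$. Let $\chi(t)=2t/(v+t)$ for $t>0$ and $\chi(0)=0$. This function is concave on $[0,\infty)$, also when $v=0$. Jensen's inequality with weights $\omega_j^2$ gives $\sum_j\omega_j^2\chi(d_j^2)\le\chi(\delta^2)$. Therefore

$$
\begin{aligned}\sum_{j:d_j>0}\frac{h_j^2}{\lambda_j}&=\mathbb E\Big[\frac{(\delta R-\kappa)_+^2}{\delta^2}\sum_j\omega_j^2\chi(d_j^2)\Big]\le\mathbb E\frac{2(\delta R-\kappa)_+^2}{v+\delta^2}\\&=\frac p2\,\mathbb E\frac{(\varphi_\kappa(\delta)+\delta^2)^2}{v+\delta^2}\le\frac p2\,\mathbb E(v+\delta^2)=\sum_j\lambda_j.\end{aligned}\tag{2.8}
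$$

The second line first integrates over $R$ and then uses $0\le\varphi_\kappa(\delta)+\delta^2\le v+\delta^2$.

We have $h_j=0$ if $d_j=0$, and $2h_j\le\lambda_j+h_j^2/\lambda_j$ otherwise. Hence $2\sum_jh_j\le2\sum_j\lambda_j=pv+\sum_jd_j^2$.

If equality holds, then (2.8) forces $\varphi_\kappa(\delta)=v$ almost surely. By Lemma 2.5 there is at most one positive maximizer $d$. By continuity, $\|D\omega\|_2=d$ on the whole sphere, so $D=dI_p$. □

## 3. Global Minimizers.

### 3.1. Phase Transition in the Regularization Parameter.

We work with the rescaled objective

$$
H(X):=-\frac{2m}nF_\gamma(X)=\frac1n\|L^\top X\|_{\rm F}^2-\frac{2\kappa_{(n)}}{\sqrt n}\|X\|_{2,1}.
$$

The problem, the row norms and the overlap are invariant under $X\mapsto XQ$ for orthogonal $Q$. We may therefore assume that $L^\top X=\sqrt n\,UD$, with $U\in\mathcal S_{m,p}$ and $D\succeq0$ diagonal. Put $g_i=U^\top a_i$ and $y_i=\sqrt n\,X_{i\cdot}^\top$. Then $\|D\|_2\le1+o(1)$ by (2.5), and

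$$
\mathbb E_ny_iy_i^\top=I_p,\qquad \mathbb E_ng_iy_i^\top=D,\qquad H(X)=\|D\|_{\rm F}^2-2\kappa_{(n)}\mathbb E_n\|y_i\|_2.\tag{3.1}
$$

With $\xi_i=\Xi_{i\cdot}^\top$, condition (2.1) becomes

$$
Dg_i-\kappa_{(n)}\xi_i=\tilde\Lambda y_i,\qquad \tilde\Lambda=D^2-\kappa_{(n)}\mathbb E_n\frac{y_iy_i^\top}{\|y_i\|_2},\tag{3.2}
$$

where terms with $y_i=0$ are taken to be zero.

A feasible sequence $X$ is *asymptotically optimal* if $H(X)\ge\max H-o(1)$. To describe such sequences we eliminate $X$ by soft thresholding, a device also used in [13].

**Proposition 3.1.** *Suppose Assumption 1.1 holds and $\kappa_{(n)}\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then $\max H\to p\,v(\kappa)$. In all cases, every subsequence of an asymptotically optimal sequence has a further subsequence of one of the following types.*

- *Dense type: $\kappa\le\kappa_p$, $D\to d(\kappa)I_p$, and $\mathbb E_n\|y_i-T_\tau(g_i)/b(\tau)\|_2^2\to0$ for $\tau=\tau(\kappa)$. In particular, $\|X_J\|_{\rm F}\to0$ whenever $|J|=o(n)$.*
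- *Sparse type: $\kappa\ge\kappa_p$ and $\|X\|_{2,1}=o(\sqrt n)$.*

*Proof.* A coordinate frame has $H\ge-2\kappa_{(n)}p/\sqrt n$. If $\kappa=\infty$, comparison with it gives

$$
\frac{\|X\|_{2,1}}{\sqrt n}\le\frac{p+o(1)}{2\kappa_{(n)}}+\frac p{\sqrt n}\to0 .
$$

From now on let $\kappa<\infty$.

We first show that $\liminf\max H\ge pv(\kappa)$. For $\kappa\ge\kappa_p$ a coordinate frame suffices. For $\kappa<\kappa_p$, let $\tau=\tau(\kappa)$ and $d=d(\kappa)$, so that $\kappa=\tau d$. Take any $U\in\mathcal S_{m,p}$, let $Z$ have rows $T_\tau(U^\top a_i)^\top$, and set

$$
X^U:=Z(Z^\top Z)^{-1/2}.\tag{3.3}
$$

By (2.5) and rotational symmetry,

$$
\tfrac1nZ^\top Z\to b^2I_p,\qquad \tfrac1nU^\top L^\top Z\to\tfrac1p\mathbb E[R(R-\tau)_+]I_p=bd\,I_p,\qquad \tfrac1n\|Z\|_{2,1}\to-pbb'.
$$

Since $\|L^\top X^U\|_{\rm F}\ge\|U^\top L^\top X^U\|_{\rm F}$, we obtain

$$
\liminf H(X^U)\ge p(d^2+2\tau db')=p(b^2-\tau^2b'^2)=pv(\kappa).
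$$

For the upper bound, take any feasible sequence and pass to a subsequence with $D\to D_\infty$. Since $\|z-T_\kappa(z)\|_2\le\kappa$, we have $\langle z,y\rangle-\kappa\|y\|_2\le\langle T_\kappa(z),y\rangle$. Thus (3.1) gives

$$
\begin{aligned}H(X)&=2\mathbb E_n\big[\langle Dg_i,y_i\rangle-\kappa_{(n)}\|y_i\|_2\big]-\|D\|_{\rm F}^2\\&\le2\mathbb E_n\langle T_\kappa(D_\infty g_i),y_i\rangle-\|D_\infty\|_{\rm F}^2+o(1)\\&\le2\sum_jh_j-\|D_\infty\|_{\rm F}^2+o(1)\le pv(\kappa)+o(1).\end{aligned}\tag{3.4}
$$

Here $h_j$ is computed from $D_\infty$. The last line uses the Cauchy–Schwarz inequality in each coordinate, (2.5), and Lemma 2.6. This proves $\max H\to pv(\kappa)$.

If $X$ is asymptotically optimal, equality holds in Lemma 2.6, so $D_\infty=dI_p$ for a maximizer $d$. If $d=0$, then $\kappa\ge\kappa_p$ and $H(X)\to0$. By (3.1), $\mathbb E_n\|y_i\|_2\to0$, which is the sparse type.

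If $d>0$, then $\kappa\le\kappa_p$, $d=d(\kappa)$ and $T_\kappa(dg_i)=dT_\tau(g_i)$. Since $v=2db-d^2$, the second line of (3.4) yields $\mathbb E_n\langle T_\tau(g_i)/b,y_i\rangle\ge p-o(1)$. Both arguments of this inner product have mean squared norm tending to $p$, so their mean squared distance tends to zero. The claim on $X_J$ follows from (2.5). □

**Theorem 3.2.** *Suppose Assumption 1.1 holds, $\kappa_{(n)}\to\kappa\in[0,\infty]$, and $X$ is a global minimizer of (1.1). The following hold almost surely.*

1. *If $\kappa<\kappa_p$, then $F_\gamma(X)=-(1+o(1))\,pv(\kappa)\,n/(2m)$. The fraction of nonzero rows tends to $\mathbb P(R>\tau(\kappa))>q_p$, and $\|X_J\|_{\rm F}\to0$ whenever $|J|=o(n)$.*
2. *If $\kappa>\kappa_p$, then $\|X\|_{2,1}=o(\sqrt n)$.*
3. *If $\kappa=\kappa_p$, then along any subsequence of dense type the fraction of nonzero rows tends to $q_p$.*

*Proof.* By Proposition 3.1, it only remains to count the nonzero rows in the dense type. The map $y\mapsto yy^\top/\|y\|_2$ is Lipschitz, so the multiplier in (3.2) satisfies

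$$
\tilde\Lambda\to(d^2+\kappa b')I_p=db\,I_p\succ0.
$$

If $y_i=0$, then (3.2) gives $\|Dg_i\|_2\le\kappa_{(n)}$. If $y_i\ne0$, then for large $n$

$$
\langle Dg_i,\xi_i\rangle=\kappa_{(n)}+\|y_i\|_2\,\xi_i^\top\tilde\Lambda\xi_i>\kappa_{(n)}.
$$

The row support is therefore exactly $\{i:\|Dg_i\|_2>\kappa_{(n)}\}$. Since $D\to dI_p$ and $R$ has no atoms, Lemma 2.3 shows that its relative size tends to $\mathbb P(R>\tau(\kappa))$. □

For $\kappa<\kappa_p$, the point (3.3) attains the optimal value to leading order for *every* $U$. In this range, a nearly optimal objective value is thus no evidence that any structure in the data has been found.

### 3.2. The Sample Size Threshold.

In Example 1.2, expanding $\langle\Sigma-\lambda_{p+1}I_n,VV^\top-XX^\top\rangle$ in an eigenbasis of $\Sigma$ gives the curvature inequality of [18],

$$
\operatorname{tr}(V^\top\Sigma V)-\operatorname{tr}(X^\top\Sigma X)\ge\theta p\,(1-\operatorname{ov}(X)).
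$$

Hence every feasible $X$ with $F_\gamma(X)\le F_\gamma(V)$ satisfies

$$
\theta p\,(1-\operatorname{ov}(X))+2\gamma\|X\|_{2,1}\le2\gamma\|V\|_{2,1}+\langle WX,X\rangle-\langle WV,V\rangle.\tag{3.5}
$$

For a flat spike and any $Y$ with $\|Y\|_2\le1$, the rows of $VV^\top Y$ have norm at most $\sqrt{p/s}$. Therefore

$$
\|V^\top Y\|_{\rm F}^2=\langle VV^\top Y,Y\rangle\le\sqrt{p/s}\,\|Y\|_{2,1}.\tag{3.6}
$$

**Theorem 3.3.** *Suppose Assumption 1.1 holds, let $X$ be a global minimizer of (1.1), and fix $\eta>0$. The following hold almost surely.*

1. *In Example 1.2, if $\gamma=(1+\eta)\gamma_*$, then $1-\operatorname{ov}(X)\le(1+\eta+o(1))\,m_*/m$.*
2. *In Example 1.3, if $\liminf m/m_*>1+\eta$ and $\gamma=(1+\eta)\gamma_*$, then $\operatorname{ov}(X)\to1$.*
3. *In Example 1.3, if $\limsup m/m_*<1$, then $\operatorname{ov}(X)\to0$ for every choice of $\gamma\ge0$. Moreover, for all large $n$, $X$ is a coordinate frame or has at least $(q_p-\eta)n$ nonzero rows.*

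*Proof.* Let $\gamma=(1+\eta)\gamma_*$. Theorem 3.2 gives $\|X\|_{2,1}=o(\sqrt n)$, and also $\|V\|_{2,1}\le\sqrt{sp}=o(\sqrt n)$. Applying (2.7) to both noise terms in (3.5), we obtain

$$
\theta p\,(1-\operatorname{ov}(X))+(2-o(1))\gamma\|X\|_{2,1}\le(2+o(1))\gamma\sqrt{sp}.\tag{3.7}
$$

Put $\nu:=2\gamma\sqrt{s/p}=(1+\eta)\theta m_*/m$. The right-hand side of (3.7) is $(1+o(1))\nu p$, which proves statement 1.

For a flat spike, (3.6) gives $2\gamma\|X\|_{2,1}\ge\nu p\operatorname{ov}(X)$. Under the hypothesis of statement 2 we have $\limsup\nu<\theta$. Then (3.7) yields $(\theta-\nu)(1-\operatorname{ov}(X))\le o(1)$, which proves statement 2.

For statement 3, it suffices to consider subsequences on which $\kappa_{(n)}$ converges in $[0,\infty]$ and $X$ has one of the two types. In the dense type, $\|V^\top X\|_{\rm F}\le\|X_S\|_{\rm F}\to0$, and Theorem 3.2 gives the number of nonzero rows.

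In the sparse type, $\liminf\gamma/\gamma_*\ge1$. Hence, for some $c>0$ and all large $n$,

$$
\theta\sqrt{p/s}=2\gamma_*\,m/m_*\le2(1-c)\gamma,\qquad \|E\|_{\max}\le\theta p/s+\|W\|_{\max}=o(\gamma).
$$

Since $E=\theta VV^\top+W$, estimates (3.6) and (2.7) imply

$$
F_\gamma(X)+\tfrac p2=-\tfrac12\langle EX,X\rangle+\gamma\|X\|_{2,1}\ge(c-o(1))\gamma\|X\|_{2,1}.\tag{3.8}
$$

A coordinate frame has $F_\gamma+p/2=(1+o(1))\gamma p$. It follows that $\|X\|_{2,1}=O(1)$.

If $X$ were not a coordinate frame, Lemma 2.2 would provide $Y\ne0$ with

$$
\tfrac\gamma2\|Y\|_{2,1}\le\|E\|_{\max}\|Y\|_{2,1}^2=o(\gamma)\|Y\|_{2,1}.
$$

This is impossible for large $n$. Thus $X$ is a coordinate frame, and $\operatorname{ov}(X)\le p/s\to0$. □

The constant $q_p$ cannot be increased, as letting $\kappa\uparrow\kappa_p$ in Theorem 3.2 shows. Statement 1 shows that the flat spike is a worst case: above $m_*$, a positive overlap is attainable throughout Example 1.2.

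### 3.3. Other Regularizers.

Consider the entrywise model used in [6],

$$
\min_{X\in\mathcal S_{n,p}}\ -\tfrac12\operatorname{tr}(X^\top MX)+\gamma\sum_{i,j}|X_{ij}|.\tag{3.9}
$$

**Theorem 3.4.** *Suppose Assumption 1.1 holds with $\Sigma=I_n+\theta VV^\top$ and $\theta>0$ fixed. Let the columns of $V$ have disjoint supports of size $s$ and nonzero entries $\pm s^{-1/2}$, where $s\to\infty$ and $s=o(n)$. Put $m_1=c_1\sqrt{ns}/\theta$, fix $\eta>0$, and let $X$ be a global minimizer of (3.9). The following hold almost surely.*

1. *If $\liminf m/m_1>1+\eta$ and $\gamma=(1+\eta)\kappa_1\sqrt n/m$, then $\operatorname{ov}(X)\to1$.*
2. *If $\limsup m/m_1<1$, then $\operatorname{ov}(X)\to0$ for every choice of $\gamma\ge0$.*

*Proof.* In this proof, $F_\gamma$, $H$, $b$, $v$ and $\tau(\kappa)$ refer to (1.1) with one column. The objective of (3.9) is $\sum_jF_\gamma(x_j)$, where the $x_j$ are the columns of $X$. Pass to a subsequence with $\kappa_{(n)}\to\kappa$.

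We claim that, along a further subsequence, each column has one of the two types. If $\kappa=\infty$, comparison with a coordinate frame shows that all columns have sparse type. If $\kappa<\infty$, it suffices to find a feasible point all of whose columns satisfy $H\to v(\kappa)$. Indeed, each $H(x_j)$ is at most $v(\kappa)+o(1)$, so every $x_j$ is then asymptotically optimal.

For $\kappa\ge\kappa_1$, take a coordinate frame. For $\kappa<\kappa_1$, take the vectors (3.3) associated with $p$ orthonormal vectors of $\mathbb R^m$. Their Gram matrix tends to $I_p$ by (2.5), so orthonormalization moves them by $o(1)$. As $H$ is Lipschitz on the unit sphere uniformly in $n$, the claim follows.

For statement 1, all columns have sparse type. Apply (2.7) to each column and argue as for (3.7):

$$
\theta p\,(1-\operatorname{ov}(X))+(2-o(1))\gamma\sum_j\|x_j\|_1\le(2+o(1))\gamma p\sqrt s.
$$

As in (3.6), $\|V^\top x_j\|_2^2\le\|x_j\|_1/\sqrt s$. With $\nu=2\gamma\sqrt s=(1+\eta)\theta m_1/m$, we again obtain $(\theta-\nu)(1-\operatorname{ov}(X))\le o(1)$.

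For statement 2, columns of dense type satisfy $V^\top x_j\to0$. Let $x_j$ have sparse type. Then $\kappa\ge\kappa_1$ and $\|E\|_{\max}=o(\gamma)$. As in (3.8), for some $c>0$,

$$
F_\gamma(x_j)+\tfrac12\ge(c-o(1))\gamma\|x_j\|_1.
$$

Choose $i$ with $\|X_{i\cdot}\|_2^2\le p/n$, and let $\mathbf e_i$ be the $i$-th coordinate vector. The vector $\mathbf e_i-\sum_{l\ne j}X_{il}x_l$ is orthogonal to the other columns. Its Euclidean norm tends to one, and its $\ell_1$ norm is at most $1+\sqrt p$. Its normalization $x'$ is thus a feasible replacement for $x_j$, with $F_\gamma(x')+\frac12=O(\gamma)$. Hence $\|x_j\|_1=O(1)$ and $V^\top x_j\to0$. □

Folded concave penalties with bounded concavity do not remove the obstruction.

**Corollary 3.5.** *Suppose Assumption 1.1 holds in Example 1.3, and $m=o(\sqrt{ns})$. Replace the regularizer in (1.1) by $\sum_i\varrho(\|X_{i\cdot}\|_2)$, where $\gamma t-\mu t^2\le\varrho(t)\le\gamma t$ on $[0,1]$, $\mu$ is fixed and $\gamma\ge0$ is arbitrary. Then almost surely every global minimizer satisfies $\operatorname{ov}(X)\to0$. This includes SCAD and MCP with fixed shape parameters.*

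*Proof.* Since $\|X\|_{\rm F}^2=p$, we have $F_\gamma(X)\le\min F_\gamma+\mu p$. Thus $X$ is asymptotically optimal. The dense type has vanishing overlap. In the sparse type, (3.8) gives $\|X\|_{2,1}=O(1+1/\gamma)$. This is $o(\sqrt s)$ because $\gamma_*\sqrt s\to\infty$, and (3.6) applies. □

## 4. Local Minimizers.

### 4.1. Descent from the PCA Solution.

Algorithms for (1.1) need not find global minimizers. The next theorem applies to any method that starts from the PCA solution and ends at a local minimizer with no larger objective value.

**Theorem 4.1.** *Suppose Assumption 1.1 holds in Example 1.3, and $\theta m\le\sqrt{ns}/(32p)$. Let $X^0\in\mathcal S_{n,p}$ have its columns in the range of $M$, as the PCA solution does. There is $\delta>0$, depending only on $p$ and $K$, such that almost surely, for every $\gamma\ge0$ and every local minimizer $X$ of (1.1) with $F_\gamma(X)\le F_\gamma(X^0)$:*

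1. *for all large $n$, $X$ is a coordinate frame or has at least $\delta n$ nonzero rows;*
2. *$\sigma_{\min}(V^\top X)\to0$, that is, the largest principal angle between $X$ and $V$ tends to $\pi/2$.*

*Proof.* Let $\bar\kappa=1/(8\sqrt p)$. We treat the two ranges of $\kappa_{(n)}$ separately.

Suppose $\kappa_{(n)}\le\bar\kappa$. By (2.5) and $\|X^0\|_{2,1}\le\sqrt{np}$,

$$
\|D\|_{\rm F}^2\ge H(X)\ge H(X^0)\ge p-\tfrac14-o(1).
$$

Since $\|D\|_2\le1+o(1)$, we have $D\succeq\frac12I_p$ for large $n$. By (3.2), every zero row has $\|g_i\|_2\le2\bar\kappa\le\frac14$. The fraction of nonzero rows is therefore at least $\mathbb P(R>\frac14)-o(1)$.

Suppose $\kappa_{(n)}>\bar\kappa$. The hypothesis on $m$ gives $\theta\sqrt{p/s}\le\gamma/4$, and hence $\|E\|_{\max}=o(\gamma)$. If $X$ is not a coordinate frame, take $Y$ from Lemma 2.2. By (2.3) and (3.6), $\langle WY,Y\rangle\ge\frac\gamma4\|Y\|_{2,1}$. Comparing with (2.7), we find

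$$
\frac{\bar\kappa}4\le C_0\sqrt p\Big(o(1)+u\log\frac e{u^2}\Big),\qquad u=\frac{\|Y\|_{2,1}}{\sqrt n\,\|Y\|_{\rm F}}.
$$

Thus $u\ge u_0$ for a constant $u_0>0$ depending only on $p$ and $K$. By the Cauchy–Schwarz inequality, $Y$ has at least $u_0^2n$ nonzero rows. This proves statement 1.

For statement 2, suppose that $\sigma_{\min}(V^\top X)\ge\epsilon>0$ along a subsequence. We first show that, for some $c>0$,

$$
\kappa_{(n)}=O(1)\qquad\text{and}\qquad\|L^\top X\|_{\rm F}\ge c\sqrt n.\tag{4.1}
$$

This was established above when $\kappa_{(n)}\le\bar\kappa$. In the other range, $X$ is not a coordinate frame for large $n$, so $Y$ is defined. We have $\|V^\top(X-Y)\|_{\rm F}\le N\sqrt{p/s}\to0$, and hence $\|Y\|_{\rm F}\ge\epsilon/2$. By (2.3),

$$
(1+o(1))pn\ge\|L^\top Y\|_{\rm F}^2\ge m\langle EY,Y\rangle\ge\tfrac14\kappa_{(n)}u_0\epsilon\,n.
$$

Also, $\|L^\top(X-Y)\|_{\rm F}\le N\max_i\sqrt{mM_{ii}}=o(\sqrt n)$ by Lemma 2.4. This proves (4.1).

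The symmetric multiplier $\Lambda$ in (2.1) has an orthonormal eigenbasis. By (4.1), one of its members $z$ gives a unit vector $x=Xz$ with $L^\top x=\sqrt n\,d\,w$, where $\|w\|_2=1$ and $c/\sqrt p\le d\le1+o(1)$. Multiplying (2.1) by $z$ and rescaling, we obtain a scalar $\lambda$ such that

$$
\lambda\sqrt n\,x_i=d\,a_i^\top w-\kappa_{(n)}\zeta_i,\qquad|\zeta_i|\le1.\tag{4.2}
$$

Pass to a subsequence on which $d$ and $\kappa_{(n)}$ converge. Squaring and averaging (4.2) gives

$$
\lambda^2\ge\mathbb E_n\big(d\,|a_i^\top w|-\kappa_{(n)}\big)_+^2,
$$

and the right-hand side has a positive limit by (2.5). Now sum the squares in (4.2) over $i\in S$ and use (2.5) again. This yields $\|x_S\|_2\to0$. Hence $V^\top Xz\to0$, a contradiction. □

### 4.2. A Safeguarded Regularizer.

The failure arises because the regularizer grows only linearly in $\|X\|_{2,1}$, whereas the gain from fitting noise grows faster. The side constraints of [14, 10] exclude the region where this matters. We impose the same safeguard through a convex penalty, so that the feasible set remains $\mathcal S_{n,p}$. Let $\varepsilon_n=\sqrt{\log(en)/m}$ and consider

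$$
\min_{X\in\mathcal S_{n,p}}\ \tilde F(X):=-\tfrac12\operatorname{tr}(X^\top MX)+\psi(\|X\|_{2,1}),\qquad \psi(t):=\beta\varepsilon_nt+\beta(\varepsilon_nt-1)_+^2.\tag{4.3}
$$

Every subgradient $G$ of the new regularizer satisfies

$$
X^\top G=\psi'(\|X\|_{2,1})\sum_{i:X_{i\cdot}\ne0}\frac{X_{i\cdot}^\top X_{i\cdot}}{\|X_{i\cdot}\|_2}.
$$

The multipliers thus keep a locally Lipschitz closed form, as in [19]. The proximal mapping at $Z$ with stepsize $\alpha$ applies $T_t$ to each row, where $t$ is the unique solution of $t=\alpha\psi'\big(\sum_i(\|Z_{i\cdot}\|_2-t)_+\big)$. This piecewise linear equation is solved by sorting the row norms.

**Theorem 4.2.** *Suppose Assumption 1.1 holds in Example 1.2, and $s\log n/m\to0$. There is $\beta_0$, depending only on $p$ and $K$, such that for each fixed $\beta\ge\beta_0$, almost surely for all large $n$, every global minimizer $X$ of (4.3) satisfies*

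$$
\min_{Q\in\mathcal S_{p,p}}\|X-VQ\|_{\rm F}\le\frac{6\beta}\theta\sqrt{\frac{s\log(en)}m}.
$$

*Moreover, $X$ is a local minimizer of (1.1) with $\gamma=\beta\varepsilon_n$.*

*Proof.* The constants $C_1$ and $C_2$ below depend only on $p$ and $K$. By (2.6),

$$
|\langle WY,Y\rangle|\le C_0\big(\varepsilon_n\|Y\|_{\rm F}\|Y\|_{2,1}+\varepsilon_n^2\|Y\|_{2,1}^2\big).\tag{4.4}
$$

Each entry of $WV$ is an average of $m$ independent centered products of two Gaussian variables of variance at most $K$. Since $\varepsilon_n\to0$, Bernstein's inequality and the Borel–Cantelli lemma give $\max_i\|(WV)_{i\cdot}\|_2\le C_1\varepsilon_n$ for large $n$.

Let $z=\varepsilon_n\|X\|_{2,1}$ and suppose $z\ge1$. Then (4.4) gives $\operatorname{tr}(X^\top MX)\le C_2z^2$, while

$$
\psi(\|X\|_{2,1})=\beta(z^2-z+1)\ge\tfrac34\beta z^2.
$$

For $\beta_0$ large, this implies $\tilde F(X)\ge1$. However, $\tilde F(V)\le\psi(\sqrt{sp})\to0$. Therefore $z<1$. It follows that $\tilde F=F_\gamma$ near $X$ and at $V$. Hence $X$ is a local minimizer of (1.1), and $F_\gamma(X)\le F_\gamma(V)$.

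Replace $V$ by $VQ$ so that $V^\top X$ is symmetric positive semidefinite, and put $\Delta=X-V$. Then $\|\Delta\|_{\rm F}^2\le2p(1-\operatorname{ov}(X))$ and $\varepsilon_n\|\Delta\|_{2,1}\le2$. After enlarging $\beta_0$, (4.4) gives

$$
\langle WX,X\rangle-\langle WV,V\rangle=2\langle WV,\Delta\rangle+\langle W\Delta,\Delta\rangle\le\gamma\|\Delta\|_{2,1}.
$$

Substituting in (3.5), we obtain

$$
\frac\theta2\|\Delta\|_{\rm F}^2\le\gamma\|\Delta\|_{2,1}+2\gamma\big(\|\Delta_S\|_{2,1}-\|\Delta_{S^c}\|_{2,1}\big)\le3\gamma\sqrt s\,\|\Delta\|_{\rm F}.
$$

This is the stated bound. □

**Remark 4.3.** Consider a flat spike with $\theta>0$ and $s\log n\ll m\ll\sqrt{ns}$, under Assumption 1.1. By Theorem 4.2, problem (1.1) has a consistent local minimizer for a suitable $\gamma$. By Theorem 4.1, whatever $\gamma$ is, every consistent local minimizer eventually has a larger objective value than the PCA solution.

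## 5. Conclusion.

For Gaussian data with $p$ fixed and $m\log n=o(n)$, global minimizers of $\ell_{2,1}$ norm regularized PCA recover a flat spike above the sample size $c_p\sqrt{ns}/\theta$, for a suitable parameter. Below it they carry no asymptotic overlap for any parameter, and they cannot select a moderate number of variables. A safeguard that preserves the closed-form multipliers reduces the requirement to $m\gg s\log n$.

Our positive results concern global minimizers and do not assert that these can be computed efficiently. We do not claim that the constants in Theorem 4.1 are sharp. That theorem also does not cover runs that end above the objective value of $X^0$, which may happen from a random initial point. The sample size needed by such runs, and the case of growing $p$, are not settled here.
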